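\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ur}{U_{\mathrm{rand}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Symmetry-Breaking Descent by Averaging:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two theorems of Osipov on lowering a group-invariant cost by moving a signal off its orbit.

The first states that, for small thresholds, a well-aligned symmetry slice of a search space reaches the decision boundary at least as often as a random subspace of the same dimension. We prove it in full by one application of Jensen's inequality, with no special functions and no expansion. The approximate inequality of the original becomes exact, and the threshold range becomes explicit.

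The second states that minimizers of a weakly coupled energy cross the boundary. It is false as stated: each of its three parts fails for an explicit global minimizer on the circle. We prove a corrected version in a few lines.
\end{abstract}

\tableofcontents

\section{Introduction}

A cost that is invariant under a group $G$ is constant on the orbit of a signal $S$. Osipov~\cite{osipov} therefore proposes to look for a lower cost in the normal space $N_S$ of the orbit. He supports this with two theorems, one on random search inside $N_S$ and one on deformations guided by a single gradient.

This note asks: \emph{how little is needed to prove these two guarantees?}

The first of them compares three ways of drawing a unit direction:
\begin{itemize}
\item uniformly in an $m$-dimensional search space $U$;
\item uniformly in the symmetry slice $U_0=U\cap N_S$, of dimension $m_0$;
\item uniformly in a random $m_0$-dimensional subspace $\Ur\subset U$.
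\end{itemize}

\paragraph{Main mechanism.}
The first and third procedures give the same distribution, so the random subspace needs no analysis. In Gaussian coordinates, a direction misses the boundary when one squared coordinate is small compared with the average of the others. This average has $m_0-1$ terms in $U_0$ and $m-1$ terms in $U$. A long average is a mean of short averages, and concavity then orders the two miss probabilities.

\section{Results Overview}

We obtain the following.
\begin{itemize}
\item Theorem~1 of~\cite{osipov} holds with exact inequalities, for every $m_0\ge1$ and every threshold $\tau_U\le m^{-1/2}$ (Theorem~\ref{thm:slice}). The same statement compares the slice with search in all of $U$.
\item Theorem~2 of~\cite{osipov} cannot be proved at its stated strength, because it is false (Proposition~\ref{prop:false}).
\item Weakly coupled descent does cross the boundary if the target is reachable and lies beyond the boundary by an explicit margin (Theorem~\ref{thm:weak}).
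\end{itemize}

No lemma of~\cite{osipov} is used.

\section{Related Work}

\paragraph{The original argument.}
The only earlier proof of the slice theorem that we know is the one in~\cite{osipov}. It integrates the density of a spherical coordinate to obtain an incomplete beta function, and expands that function at small threshold. It then uses the Beta law of the squared random projection $B$ and bounds $\E[B^{-1/2}]$ by Jensen's inequality. The averaged remainder is not estimated. The stated remainder is of order $\tau_U^3B^{-3/2}$, which is not integrable when $m_0\le3$ and $m_0<m$.

\paragraph{Search in subspaces.}
The scale $\sqrt{m_0/m}$ appears in the work of Fawzi, Moosavi-Dezfooli and Frossard~\cite{fawzi} on distances to a decision boundary within random subspaces. Li et al.~\cite{qeba} compare aligned, random and full subspaces for gradient estimation. Hare, Roberts and Royer~\cite[Proposition~3.1]{hare} use rotation invariance to remove a random subspace from an expected decrease, as we do for a hit probability.

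\paragraph{Classical tools.}
Sampling a sphere by normalizing a Gaussian vector is standard~\cite{muller}. So is the comparison of sample means under a concave function; see Marshall and Proschan~\cite{mp}. The case we need amounts to the known decrease of Student's tails with the number of degrees of freedom~\cite{ghosh,pinelis}, and we include its proof. The idea of overshooting a linearized boundary is used in DeepFool~\cite{deepfool}.

\paragraph{Our contribution.}
We reduce the slice theorem to that averaging inequality. This removes the cap integral, the law of $B$, its negative moments and the expansion. For the coupled theorem we supply counterexamples and a valid statement. The two tools in its proof, energy comparison and the descent lemma, are those of~\cite{osipov}.

\section{Analytic Framework}

We recall the setting of~\cite{osipov}, first the geometry and then the search model.

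\subsection{Geometric Setup}

Let $M$ be a closed Riemannian manifold and $S\in H^s(M)$, with $s>\frac12\dim M+1$. Norms, inner products and gradients of functionals refer to $L^2(M)$. A Lie group $G$ of isometries, with generators $L_1,\dots,L_d$, acts by pullback and preserves the cost $W$. Put
\[
e_i=L_i[S],\qquad V_S=\operatorname{span}\{e_i\},\qquad N_S=V_S^\perp .
\]
We write $P_Y$ for the orthogonal projector onto a subspace $Y$, and $P=P_{V_S}$.

\subsection{Technical Specification}

\paragraph{Search spaces.}
Fix $U\subset H^s$ of dimension $m$, and let $U_0=U\cap N_S$ have dimension $m_0\ge1$. Let $\Ur$ be uniform on the Grassmannian $\mathrm{Gr}(m_0,U)$. If $m_0=m$, the three spaces coincide and there is nothing to compare, so we take $m_0<m$.

\paragraph{Boundary data.}
Let $h$ be the distance from $S$ to the decision boundary, $n$ the unit normal at the closest boundary point, and $t_{\max}$ the step budget. As in the original statement, $\rho_U=\|P_Un\|$ is nonzero. Set
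\[
n_U=\frac{P_Un}{\rho_U},\qquad \cos\theta=\|P_{U_0}n_U\|,\qquad \tau_U=\frac{h}{t_{\max}\,\rho_U}.
\]
The numerator of $\tau_U$ is written $d$ in~\cite{osipov}; our proof allows any nonnegative value.

\paragraph{Hit probability.}
For a nonzero subspace $Y\subset U$ and $u$ uniform on its unit sphere, the probability of reaching the linearized boundary along $\pm u$ is
\[
\PP_Y=\Pr\big(|\langle u,n\rangle|\ge h/t_{\max}\big)=\Pr\big(|\langle u,n_U\rangle|\ge\tau_U\big).
\]
This is the spherical-cap probability that~\cite{osipov} writes as an incomplete beta function.

\section{Energy functional}

This section is needed only for the coupled theorem. For a control field $\phi\in H^s(M,\R^d)$, let $\exp(aA_\phi)\cdot S$ be the signal transported for time $a$ by the vector field $A_\phi=\sum_i\phi^iL_i$. Put $r(a,\phi)=\exp(aA_\phi)\cdot S-S$. For $\alpha,\beta,v>0$, the geometric energy is
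\[
\mathcal E^{(b)}_S[\phi]=\|P\,r(1,\phi)\|^2+\alpha\|\nabla\phi\|^2+\beta\big\||\phi|^2-v^2\big\|^2 .
\]

Suppose that $W$ equals $w_0$ on $\{F\le0\}$ and $w_1>w_0$ elsewhere, with $F$ locally Lipschitz and differentiable at $S$. Set
\[
\Delta=F(S)>0,\qquad g=\nabla F(S),\qquad g_N=(I-P)g\ne0,\qquad \hat n=-\frac{g_N}{\|g_N\|}.
\]
For $\lambda>0$, $\eta\ge0$ and a target $\varepsilon_\star>0$, the coupled energy is
\begin{equation}\label{eq:weak}
\mathcal E^{\mathrm{weak}}_S[a,\phi]=\mathcal E^{(b)}_S[\phi]
+\lambda\big(\langle\hat n,r\rangle-\varepsilon_\star\big)^2
+\eta\big(\|r\|^2-\langle\hat n,r\rangle^2\big),
\end{equation}
where $r=r(a,\phi)$. All its terms are nonnegative.

\section{Symmetry-Breaking Descent Theorems}

We treat random search first, and then the minimizers of~\eqref{eq:weak}.

\subsection{Pure gauge descent}

\begin{theorem}[Symmetry slice against random reduction, exact form]\label{thm:slice}
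For every threshold, $\E[\PP_{\Ur}]=\PP_U$. If $\tau_U\le m^{-1/2}$, then
\begin{equation}\label{eq:main}
\boxed{\quad\cos\theta\ge\sqrt{\frac{m_0}{m}}\quad\Longrightarrow\quad \PP_{U_0}\ge\E\big[\PP_{\Ur}\big].\quad}
\end{equation}
More generally, $\PP_{U_0}\ge\E[\PP_{\Ur}]$ whenever $\tau_U<1$ and
\begin{equation}\label{eq:general}
\cos^2\theta-\tau_U^2\ \ge\ \frac{m_0-1}{m-1}\,(1-\tau_U^2).
\end{equation}
\end{theorem}

Appendix~\ref{app:slice} contains the whole proof. Theorem~1 of~\cite{osipov} is the implication~\eqref{eq:main}, with $\gtrsim$ in place of $\ge$ and $\tau_U\ll1$ in place of the explicit range.

\begin{remark}[Threshold range]
No larger range works for all $m_0$. Indeed, if $m_0=1$ and $\cos\theta=m^{-1/2}<\tau_U<1$, then $\PP_{U_0}=0<\PP_U$.
\end{remark}

\subsection{Weakly coupled descent}

Let $\nabla F$ be $L$-Lipschitz near the segment from $S$ to $S+\varepsilon_\star\hat n$, and put
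\[
Q(\varepsilon)=\Delta-\|g_N\|\varepsilon+\tfrac L2\varepsilon^2,\qquad d_N=\Delta/\|g_N\|.
\]
When $\|g_N\|^2\ge2L\Delta$, let $\varepsilon_-$ be the smaller root of $Q$. Theorem~2 of~\cite{osipov} makes three claims about the deformation $r^*$ of a minimizer of~\eqref{eq:weak}:
\begin{enumerate}
\item[(O1)] Both $\|Pr^*\|$ and $|\langle\hat n,r^*\rangle-\varepsilon_\star|$ are $O(\lambda^{-1/2})$.
\item[(O2)] If $\varepsilon_\star=\varepsilon_-$, then $F(S+r^*)\le0$ for large $\lambda$.
\item[(O3)] If $\varepsilon_\star=d_N$ and $\frac L2\|r^*\|^2+\|g_N\|\,|\langle\hat n,r^*\rangle-\varepsilon_\star|<\Delta$, then $F(S+r^*)\le0$.
\end{enumerate}

\begin{proposition}[Failure of the original claims]\label{prop:false}
On the circle with its rotation group, there is a smooth nonconstant signal for which the following hold.
\begin{enumerate}
\item[(a)] For a smooth invariant $F$, with $\varepsilon_\star=\varepsilon_-$ and $\eta=0$, one pair $(a,\phi)$ is a global minimizer for every $\lambda$ and violates (O1) and (O2). For the same $F$ and any fixed $\eta\ge0$, no minimizer crosses the boundary once $\lambda$ is large.
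\item[(b)] For another $F$, whose cost $W$ is invariant, one pair is a global minimizer for all $\lambda$ and $\eta$ and violates (O3).
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:false}. The original argument breaks in two places. The weight $\lambda$ does not act on the part of $r$ orthogonal to $\hat n$. Also, neither target leaves room for an error term, since $Q(\varepsilon_-)=0$ and $Q(d_N)=\frac L2d_N^2\ge0$. The next statement repairs both.

\begin{theorem}[Weakly coupled descent with a margin]\label{thm:weak}
Let $\lambda\ge\eta>0$, and suppose that some $r_0=r(a_0,\phi_0)$ satisfies $\langle\hat n,r_0\rangle=\varepsilon_\star$. Define the constants
\[
K=\mathcal E^{(b)}_S[\phi_0]+\eta\big(\|r_0\|^2-\varepsilon_\star^2\big),\qquad R=\sqrt{K/\eta},
\]
which do not depend on $\lambda$. Suppose that $\nabla F$ is $L$-Lipschitz on a convex set containing $S$ and all signals within distance $R$ of $S+\varepsilon_\star\hat n$. Let $r^*$ come from a minimizer of~\eqref{eq:weak}, or from any pair of energy at most $K$.

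\smallskip\noindent\emph{(i) Structure.} We have $\|Pr^*\|\le\sqrt{K/\eta}$ and $|\langle\hat n,r^*\rangle-\varepsilon_\star|\le\sqrt{K/\lambda}$.

\smallskip\noindent\emph{(ii) Safe target.} With $\mu=-Q(\varepsilon_\star)-\|Pg\|R-\frac L2R^2$,
\[
F(S+r^*)\ \le\ -\mu+\big|\,\|g_N\|-L\varepsilon_\star\big|\sqrt{K/\lambda}.
\]
In particular, if $\mu>0$, the boundary is crossed for all large $\lambda$.

\smallskip\noindent\emph{(iii) Doubled first-order target.} If $\varepsilon_\star=2d_N$ and
\[
\tfrac L2\|r^*\|^2+\|g_N\|\,\big|\langle\hat n,r^*\rangle-\varepsilon_\star\big|+\|Pg\|\,\|Pr^*\|<\Delta,
\]
then $F(S+r^*)<0$.
\end{theorem}

See Appendix~\ref{app:weak} for the proof. If $F$ itself is invariant, then $Pg=0$, and the inequality in (iii) is that of (O3) with the target doubled.

\begin{remark}[Reachability]
Some hypothesis like the existence of $r_0$ is necessary, since a constant signal has $r\equiv0$. The proof in~\cite{osipov} also uses such a pair, although its statement does not.
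\end{remark}

\begin{remark}[Small gaps have a margin]
Let $Pg=0$, and suppose that $\langle\hat n,\sum_i\phi_0^ie_i\rangle\ne0$ for some $\phi_0$. Then $a\mapsto\langle\hat n,r(a,\phi_0)\rangle$ has nonzero derivative at $0$. So every small target is reached with $\|r_0\|\le C\varepsilon_\star$, where $C$ depends only on $S$, $\hat n$ and $\phi_0$. For $\varepsilon_\star=2d_N$ this gives
\[
\mu\ \ge\ \Delta-\frac{2LC^2\Delta^2}{\|g_N\|^2}-\frac{L\,\mathcal E^{(b)}_S[\phi_0]}{2\eta}.
\]
With $S$, $g$ and $L$ fixed, this is positive if $\Delta$ is small and $\eta$ is then taken large.
\end{remark}

\section{Conclusion}

The advantage of a symmetry slice over a random reduction follows from rotation invariance and one averaging inequality, and it holds exactly for $\tau_U\le m^{-1/2}$. Like the original, this result concerns the linearized boundary. The weakly coupled guarantee fails as first stated and holds with a reachable target and a margin. We have not addressed the existence of minimizers in general, and Theorem~\ref{thm:weak} does not require it.

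\paragraph{Future work.}
It would be useful to find the largest threshold range in~\eqref{eq:main} for each $m_0\ge2$, and to extend the comparison to curved boundaries.

\appendix

\section{Appendix: Proof of Theorem~\ref{thm:slice}}\label{app:slice}

\begin{proof}
Write $c=\cos\theta$, $\tau=\tau_U$, $p=m_0-1$ and $q=m-1$. Condition~\eqref{eq:general} reads $c^2\ge\frac pq+(1-\frac pq)\tau^2$. Its right side increases with $\tau$ and equals $m_0/m$ at $\tau^2=1/m$. So~\eqref{eq:main} follows from the general statement.

\smallskip\noindent\textbf{Step 1: Removing the random subspace.}
The law of a uniform unit vector in $\Ur$ is invariant under the orthogonal group of $U$, so it is uniform on the sphere of $U$. Hence $\E[\PP_{\Ur}]=\PP_U$.

\smallskip\noindent\textbf{Step 2: Gaussian coordinates.}
Assume~\eqref{eq:general}. If $p=0$, then $c\ge\tau$ and $\PP_{U_0}=1$. So let $p\ge1$, which gives $c>\tau$. Take independent standard Gaussians $Z_0,\dots,Z_q$, and put
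\[
A_k=\frac{Z_1^2+\dots+Z_k^2}{k},\qquad \gamma=\frac{q\tau^2}{1-\tau^2},\qquad H(y)=\Pr(Z_0^2<\gamma y).
\]
Choose an orthonormal basis of $U_0$ starting with $P_{U_0}n_U/c$. In this basis, the normalized vector $(Z_0,\dots,Z_p)$ is a uniform direction. It misses the boundary exactly when $c^2Z_0^2<\tau^2(Z_0^2+pA_p)$. By~\eqref{eq:general},
\[
1-\PP_{U_0}=\Pr\Big(Z_0^2<\frac{p\tau^2}{c^2-\tau^2}\,A_p\Big)\le\E H(A_p).
\]
The same computation in $U$, with $(c,p)$ replaced by $(1,q)$, gives $1-\PP_U=\E H(A_q)$.

\smallskip\noindent\textbf{Step 3: Averaging.}
The function $H$ is concave on $[0,\infty)$, because the density $e^{-t/2}/\sqrt{2\pi t}$ of $Z_0^2$ is decreasing. Shifting the indices $1,\dots,q$ cyclically produces $q$ variables $A_p^{(1)},\dots,A_p^{(q)}$. Each has the law of $A_p$, and their mean is $A_q$. Therefore
\[
1-\PP_U=\E H\Big(\frac1q\sum_{j=1}^qA_p^{(j)}\Big)\ \ge\ \E H(A_p)\ \ge\ 1-\PP_{U_0}.\qedhere
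\]
\end{proof}

\section{Appendix: Proof of Proposition~\ref{prop:false}}\label{app:false}

\begin{proof}
Take $M=G=\R/\mathbb Z$, $L_1=\partial_x$, $v=1$ and any $\alpha,\beta>0$. Put
\[
f_1=\sqrt2\cos2\pi x,\qquad f_2=\sqrt2\sin2\pi x,\qquad S=\tfrac12\big(\sqrt3+f_1\big).
\]
The functions $1,f_1,f_2$ are orthonormal. We have $\|S\|=1$, $\min S>0$ and $V_S=\R f_2$. The field $\phi\equiv1$ generates rotations, and its time-one flow is the identity. Hence $\mathcal E^{(b)}_S[1]=0$, and
\[
r(\tfrac14,1)=\tfrac12(\pm f_2-f_1),\qquad r(\tfrac12,1)=-f_1,
\]
where the sign depends only on the convention for the action.

\smallskip\noindent\textbf{(a) A quarter turn.}
Let $F(X)=\frac12\big(\|X\|^2-\frac9{16}\big)$. Then
\[
g=g_N=S,\qquad \hat n=-S,\qquad L=1,\qquad \Delta=\tfrac7{32},\qquad \varepsilon_-=\tfrac14 .
\]
The deformation $r=r(\frac14,1)$ has $\langle\hat n,r\rangle=\frac14$ and $\|r\|^2=\frac12$. So the pair $(\frac14,1)$ has energy $K=7\eta/16$ for every $\lambda$. When $\eta=0$ it is therefore a global minimizer. Yet $\|Pr\|=\frac12$ and $F(S+r)=\Delta>0$, which contradicts (O1) and (O2).

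Now fix any $\eta\ge0$, and let $X=S+r^*$ come from a minimizer. Its energy is at most $K$, so
\[
\langle X,S\rangle=1-\langle\hat n,r^*\rangle\ge\tfrac34-\sqrt{K/\lambda}.
\]
If $F(X)\le0$, then $\|X\|\le\frac34$, and expanding the square gives
\[
\big\|X-\tfrac34S\big\|^2\le\tfrac32\sqrt{K/\lambda}.
\]
But $X$ is $S$ composed with a diffeomorphism, so $X\ge\min S$ everywhere. Thus
\[
\big\|X-\tfrac34S\big\|\ge\big\|(\min S-\tfrac34S)_+\big\|>0 .
\]
The two bounds are incompatible for large $\lambda$.

\smallskip\noindent\textbf{(b) A half turn.}
Let $S'=S-f_1$, which has norm $1$, and let
\[
F(X)=\min\Big\{\tfrac12\|X-S'\|^2+\tfrac12,\ 10-\|X\|\Big\}.
\]
This functional is locally Lipschitz. Since $\{F\le0\}=\{\|X\|\ge10\}$, the cost $W$ is invariant. On the ball $\|X\|\le2$, the first entry is at most $5$ and the second is at least $8$, so $F$ equals the first. Hence
\[
g=g_N=f_1,\qquad \hat n=-f_1,\qquad L=\Delta=d_N=1 .
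\]
As $r(\frac12,1)=d_N\hat n$, the pair $(\frac12,1)$ has zero energy for all $\lambda$ and $\eta$. The hypothesis of (O3) reads $\frac12<1$ and holds, but $F(S')=\frac12>0$. Multiplying $F$ by a small positive constant preserves the example and makes $\Delta$ arbitrarily small.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:weak}}\label{app:weak}

\begin{proof}
\textbf{Step 1: Energy comparison.}
The pair $(a_0,\phi_0)$ has energy $K$, so a minimizer has energy at most $K$. With $z=r^*-\varepsilon_\star\hat n$, this bound gives
\[
\lambda\langle\hat n,z\rangle^2+\eta\big(\|z\|^2-\langle\hat n,z\rangle^2\big)\le K .
\]
Hence $|\langle\hat n,z\rangle|\le\sqrt{K/\lambda}$, and $\|z\|\le R$ because $\lambda\ge\eta$. Since $P\hat n=0$, we have $Pr^*=Pz$, and (i) follows.

\smallskip\noindent\textbf{Step 2: Descent.}
By Step~1, the segment from $S$ to $S+r^*$ lies in the set where $\nabla F$ is $L$-Lipschitz. Integrating along it and using $g=-\|g_N\|\hat n+Pg$, we get
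\[
F(S+r^*)\le\Delta-\|g_N\|\langle\hat n,r^*\rangle+\|Pg\|\,\|Pr^*\|+\tfrac L2\|r^*\|^2 .
\]
This gives (iii), since there $\|g_N\|\varepsilon_\star=2\Delta$. In general, substituting $r^*=\varepsilon_\star\hat n+z$ turns the right side into
\[
Q(\varepsilon_\star)+\big(L\varepsilon_\star-\|g_N\|\big)\langle\hat n,z\rangle+\|Pg\|\,\|Pz\|+\tfrac L2\|z\|^2 ,
\]
and the bounds of Step~1 give (ii).
\end{proof}

\end{document}
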